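# Trading Measurements for Training Data: Sharp Generalization Bounds for Learned Compressed Sensing Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known generalization bounds for unfolding networks in Compressed Sensing do not improve with the number $m$ of measurements. We prove that measurements substitute for training data, for every architecture and every bounded signal distribution, and we determine the exchange rate. With Gaussian measurements at a fixed noise level, $s$ training signals suffice to come within $P/(s\sqrt m)$, up to a logarithmic factor, of the best of any $e^P$ decoders that use the same $m$ measurements. This beats the optimal rate $P/s$ of general regression, and a matching lower bound holds. For $\Gamma$-Lipschitz decoders, the worst-case sample complexity at fixed accuracy is of order $P\min\{\Gamma,\sqrt m\}/m$, even if the competing decoder is tuned to the measurement matrix. In the worst case, learners that merely select a member of the class gain nothing.

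## I. Introduction

In *Compressed Sensing* (CS), a signal $x\in\mathbb R^n$ is estimated from $y=Ax+e\in\mathbb R^m$, with $m<n$. The decoder is now often learned from $s$ examples, for instance by *unfolding* an iterative algorithm into a network. Such a system consumes two resources, measurements and training signals. We ask how much of one can replace the other.

The question comes from Kouni and Panagakis [1]. Their $L$-layer network DECONET learns an analysis operator $W\in\mathbb R^{N\times n}$, and they bound its generalization error by roughly $\sqrt{NnL/s}$. On CIFAR10, they observe that this error falls as $m$ grows. Their bound does not involve $m$, and they leave the matter open. To our knowledge, no distribution-free bound in this literature [2]–[7] improves with $m$.

There is reason to expect none. If the joint law of $(x,y)$ is arbitrary, competing with $e^P$ predictors costs an excess risk of order $P/s$ [10], [11]. Moreover, the competitors already use all $m$ measurements, so none is left over for choosing among them. We show that the randomness of $A$ nevertheless gives a gain that is polynomial in $m$.

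Our contributions are as follows.

1. We show in Section IV that one nat of side information about a signal lowers its reconstruction error by at most about $1/\sqrt m$, in any dimension. This yields excess risk $\tilde O(P/(s\sqrt m))$ for every class of decoders (Theorem IV.6(a)).
2. We give an explicit learner that competes with decoders tuned to $A$. For $\Gamma$-Lipschitz decoders it needs $O(P\min\{\Gamma,\sqrt m\}/m)$ training signals. A variant of the bound covers noiseless measurements (Theorem IV.6(b), (c)).
3. We prove in Section V that the rate in 1) is optimal up to the logarithmic factor, and that the sample size in 2) is optimal up to a constant. We also prove that selecting one member of the class can require order $P$ signals, however large $m$ is.

Our learners are statistical constructions and are not computationally efficient.

| Class | Excess risk | Effect of larger $m$ |
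|---|---|---|
| ISTA-net [2] | $\sqrt{n(n+m)\log L/s}$ | worse |
| DECONET [1] | $\sqrt{NnL/s}$ | none |
| Any $e^P$ decoders [10] | $P/s$ | none |
| Any $e^P$ decoders (here) | $P/(s\sqrt m)$ | better |
| Any $e^P$ $\Gamma$-Lipschitz decoders, tuned to $A$ (here) | $\sqrt{P\min\{\Gamma,\sqrt m\}/(sm)}$ | better |

*Table I: Upper bounds, omitting constants and some logarithms.*

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the unit ball of $\mathbb R^n$, and $[A_1;A_2]$ for vertical concatenation. Mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats, and $\mathrm{mmse}(x\mid Z)=\mathbb E\|x-\mathbb E[x\mid Z]\|^2$. Unless stated otherwise, $C,c>0$ depend only on the noise level $\sigma$ and may change from line to line.

## II. Related Work: From Covering Numbers to Aggregation

### A. Uniform Bounds for Unfolding Networks

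The bounds of [1]–[4] cover the parameter set and apply Dudley's inequality, while [5] also uses local Rademacher complexities. Surveys are given in [6], [7]. Bubeck and Sellke [8] obtain bounds that improve with the input dimension, but they require Lipschitz predictors and isoperimetric inputs. Our main bound requires neither.

### B. Aggregation and Held-out Measurements

We use exponential weights and progressive averaging [9], [10]. Aggregating estimators that depend on the same data is well understood for projections and affine estimators [12], [13]. General selection rules pay for approximating the estimators by linear models [14]. Theorem IV.2 treats arbitrary estimators, with leading constant one.

Held-out measurements are used for validation in [15] and for test-time training in [16]. Counting signals times measurements is reminiscent of multi-task learning [17]. Our padding step is a form of sample amplification [18]. Theorem IV.1 starts from the relative de Bruijn identity [19]. The lower bound uses random codes near capacity, whose $\sqrt m$ window and all-or-nothing behaviour are known phenomena [20], [21].

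## III. Learning a Decoder for CS

Let $m\ge4$ and $0<\sigma\le1$. The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries and is drawn once. Signals follow an arbitrary distribution $\mathcal D$ on $\mathbb B$, which does not depend on $A$. Each signal is measured as
$$y=Ax+e,\qquad e\sim\mathcal N(0,\sigma^2I_m/m),$$
with independent noise.

A *decoder* is a measurable map $h(y,A)\in\mathbb B$. It is *$\Gamma$-stable* if it is $\Gamma$-Lipschitz in $y$ for every $A$. Every decoder is $\infty$-stable. Its loss at a fixed signal and its true loss for a fixed matrix are
$$\ell_h(x)=\mathbb E_{A,e}\|h(y,A)-x\|^2,\qquad \mathcal L_A(h)=\mathbb E_{x,e}\|h(y,A)-x\|^2 .$$

A *learner*, possibly randomized, receives $A$, the training set $\{(x_i,y_i)\}_{i=1}^s$ and the measurements $y$ of a fresh signal $x$. It returns $\hat x\in\mathbb B$, and its risk is $\mathcal R=\mathbb E\|\hat x-x\|^2$, averaged over everything. Its excess risks relative to a class $\mathcal H$ are
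$$\mathcal E=\mathcal R-\inf_{h\in\mathcal H}\mathbb E\,\mathcal L_A(h),\qquad \mathcal E^+=\mathcal R-\mathbb E\inf_{h\in\mathcal H}\mathcal L_A(h).$$
In $\mathcal E^+$ the competitor is tuned to the realized matrix, so $\mathcal E\le\mathcal E^+$. A uniform bound on the gap between training and true loss, as in [1], bounds $\mathcal E^+$ for empirical risk minimization.

Our running example is DECONET. Let $\|W\|\le\Lambda$, $K=[W;-A]$ and $u_0=z_0=0$. Its layers are
$$
\begin{aligned}
v_k&=(1-\vartheta_k)u_k+\vartheta_kz_k, & \hat x_k&=A^Ty+\mu^{-1}K^Tv_k,\\
z_{k+1}&=\Sigma_k\big(v_k-\mu T_k(K\hat x_k+[0;y])\big), & u_{k+1}&=(1-\vartheta_k)u_k+\vartheta_kz_{k+1}.
\end{aligned}
$$
Here $\vartheta_k\in(0,1]$, and $T_k$ is diagonal with the effective step sizes $c_{1,k},c_{2,k}$ of [1] as entries. The map $\Sigma_k$ applies truncation and soft thresholding, so it is 1-Lipschitz and fixes $0$.

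The decoder $h_W$ is the projection of $\hat x_L$ onto $\mathbb B$. We set $h_W=0$ when $\|A\|>2+\sqrt{n/m}$, an event of probability at most $e^{-m/2}$. Put $\Xi=\sum_{k<L}\|T_k\|$, which is at most $L$ in the setting of [1].

**Lemma III.1** (Proof in the supplementary material). *Let $R=\Lambda+2+\sqrt{n/m}$ and $F=\exp(2R^2\Xi)$. Each $h_W$ is $RF$-stable, and*
$$\|h_W(y,A)-h_{W'}(y,A)\|\le F^3\|W-W'\|\,\|y\|.$$

## IV. Generalization Analysis

Sections IV-A and IV-B lead to the sharp rate. Sections IV-C and IV-D construct the explicit learner. The bounds are collected in Section IV-E.

### A. The Value of Side Information

**Theorem IV.1.** *Let $(x,\theta)$ be a finitely supported random pair with $x\in\mathbb B$, independent of $(A,e)$. For every $\lambda\ge1$,*
$$\mathrm{mmse}(x\mid A,y)-\mathrm{mmse}(x\mid A,y,\theta)\le C\lambda^{5/2}\,\frac{I(x;\theta)}{\sqrt m}+C\lambda^2e^{-\lambda}.\tag{1}$$

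The proof degrades the matrix gradually while keeping $y$ fixed. The gap in (1) is small on average along this path. It is also close to a polynomial of low degree, so it cannot be large at the starting point.

*Proof.* Write $I=I(x;\theta)$, $G=\sqrt mA$ and $z=\sqrt m\,y$. Let $G_t=e^{-t}G+\sqrt{1-e^{-2t}}\,G'$, where $G'$ is an independent copy of $G$. Let $\mathbb P_t$ be the law of $(x,\theta,G_t,z)$, and denote its coordinates again by $(x,\theta,G,z)$.

Under $\mathbb P_t$, the matrix $G$ is standard Gaussian and independent of $(x,\theta)$. The conditional density of $z$ is
$$p_t=(2\pi\nu_t)^{-m/2}\exp\Big(-\frac{\|z-e^{-t}Gx\|^2}{2\nu_t}\Big),\qquad \nu_t=\sigma^2+(1-e^{-2t})\|x\|^2 .$$
For a vector-valued function $f$ of $(x,G,z)$, define
$$\mathsf D_tf=\mathbb E_t[f\mid G,z,\theta]-\mathbb E_t[f\mid G,z],\qquad \Delta(t)=\mathbb E_t\|\mathsf D_tx\|^2 .$$
By orthogonality, $\Delta(t)$ is the difference of the two mmse values under $\mathbb P_t$. We must bound $\Delta(0)$. We have
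$$\mathbb E_t\|\mathsf D_tf\|^2\le\mathbb E_t\|f\|^2,\qquad \mathbb E_t\|\mathsf D_tf\|^2\le2I\sup\|f\|^2.\tag{2}$$
The first bound holds because $\mathsf D_t$ is an orthogonal projection. The second is Pinsker's inequality together with $I(x;\theta\mid G,z)\le I$, which follows from the Markov chain $\theta-x-(G,z)$. The second bound proves (1) when $\lambda>m$, so assume $\lambda\le m$.

*Step 1: the average of $\Delta$.* If two finite mixtures of nondegenerate Gaussians evolve under the Ornstein–Uhlenbeck flow, with densities $q_t$ and $q_t'$, then
$$\frac{d}{dt}\mathrm{KL}(q_t\|q_t')=-\int q_t\,\|\nabla\log(q_t/q_t')\|^2 .$$
This is the relative de Bruijn identity [19], after rescaling. Apply it to the laws of $G$ given $(z,\theta)$ and given $z$. The score of a mixture is the posterior mean of the scores of its components, and
$$\nabla_G\log p_t=U_tx^T,\qquad U_t=e^{-t}(z-e^{-t}Gx)/\nu_t .$$
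Averaging over $(z,\theta)$ and integrating in time gives
$$\int_0^\infty\mathbb E_t\|\mathsf D_t(U_tx^T)\|_F^2\,dt\le I(\theta;A\mid y)\le I.\tag{3}$$

Let $t\le m^{-1/2}$ and $\zeta=1-\langle z,U_t\rangle/m$. Since $z$ is observed,
$$\mathsf D_tx=\tfrac1m\big(\mathsf D_t(U_tx^T)\big)^Tz+\mathsf D_t(\zeta x).\tag{4}$$
Given $x$, the variable $\langle z,U_t\rangle$ is a sum of $m$ i.i.d. products of Gaussians. Each has mean $e^{-t}$ and subexponential norm at most $C$. Bernstein's inequality gives $\mathbb E_t\zeta^4\le C$ and $\mathbb P_t(|\zeta|>C\sqrt{\lambda/m})\le e^{-2\lambda}$.

Split $\zeta$ at this level. Apply the second bound of (2) to the bounded part, and the first bound with Cauchy–Schwarz to the rest. This yields
$$\mathbb E_t\|\mathsf D_t(\zeta x)\|^2\le C\lambda I/m+Ce^{-\lambda}.$$
The event $\|z\|^2>10m$ has probability at most $e^{-m}\le e^{-\lambda}$. On it we use $\|\mathsf D_tx\|\le2$, and elsewhere we use (4). Hence
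$$\Delta(t)\le\frac{20}{m}\,\mathbb E_t\|\mathsf D_t(U_tx^T)\|_F^2+\frac{C\lambda I}{m}+Ce^{-\lambda}.$$
Let $t_0=c_1/\sqrt{\lambda m}$, where $c_1\in(0,1]$ depends only on $\sigma$ and is fixed in Step 2. By (3) and $\lambda\le m$,
$$\frac1{t_0}\int_0^{t_0}\Delta(t)\,dt\le C\sqrt{\lambda/m}\;I+Ce^{-\lambda}.\tag{5}$$

*Step 2: $\Delta$ is nearly holomorphic.* Put $\epsilon=z-Gx$. Under $\mathbb P_t$ and given $x$, the pairs $(\epsilon_j,(Gx)_j)$ are i.i.d. centered Gaussian, with
$$\mathbb E_t\epsilon_j^2=\sigma^2+2(1-e^{-t})\|x\|^2,\qquad \mathbb E_t\,\epsilon_j(Gx)_j=-(1-e^{-t})\|x\|^2 .$$
Consider the event
$$\Omega=\Big\{\big|\|\epsilon\|^2-m\sigma^2\big|\le C_0\sqrt{\lambda m},\ \ |\langle\epsilon,Gx\rangle|\le C_0\sqrt{\lambda m},\ \ \|Gx\|^2\le C_0m\Big\}.$$
For a suitable absolute constant $C_0$, Bernstein's inequality gives $\mathbb P_t(\Omega^c)\le e^{-\lambda}$ for all $0\le t\le m^{-1/2}$.

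With $u=\nu_t/\sigma^2-1$, a direct expansion shows that
$$
\begin{aligned}
\log\frac{p_t}{p_0}={}&\frac m2\Big(\frac u{1+u}-\log(1+u)\Big)+\frac{\|\epsilon\|^2-m\sigma^2}{2\sigma^2}\cdot\frac u{1+u}\\
&-\frac{2(1-e^{-t})\langle\epsilon,Gx\rangle+(1-e^{-t})^2\|Gx\|^2}{2\sigma^2(1+u)} .
\end{aligned}
$$
The right side is holomorphic for complex $|t|\le c$. On $\Omega$, its modulus is at most $C(m|t|^2+\sqrt{\lambda m}\,|t|)$. Fix $c_1$ so small that $|p_t/p_0-1|\le1/2$ on $\Omega$ whenever $|t|\le3t_0$, and set $w_t=\mathbf 1_\Omega\,p_t/p_0$.

Let $\mathcal F$ be generated either by $(G,z)$ or by $(G,z,\theta)$. With $x^{(k)}$ denoting the coordinates of $x$, and with $0/0=0$, define
$$M_{\mathcal F}(t)=\mathbb E_0\big[w_t\|x\|^2\big]-\mathbb E_0\left[\frac{\sum_k\mathbb E_0[w_tx^{(k)}\mid\mathcal F]^2}{\mathbb E_0[w_t\mid\mathcal F]}\right].$$
The conditional expectations are finite sums. If $q=\mathbb P_0(\Omega\mid\mathcal F)$, the denominator has modulus at least $q/2$ and the numerator has modulus at most $9q^2/4$. Thus $M_{\mathcal F}$ is holomorphic and bounded by $6$ on $|t|<3t_0$.

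For real $t\in[0,t_0]$, the value $M_{\mathcal F}(t)$ is the minimum of $\mathbb E_t[\mathbf 1_\Omega\|g-x\|^2]$ over $\mathcal F$-measurable $g\in\mathbb B$. It therefore differs from the corresponding mmse by at most $4e^{-\lambda}$.

*Step 3: from the average to the endpoint.* Let $Q$ be the Taylor polynomial of degree $d=\lfloor\lambda\rfloor$ of the difference of the two functions $M_{\mathcal F}$. By Step 2 and Cauchy's estimates, $|\Delta-Q|\le Ce^{-\lambda}$ on $[0,t_0]$.

Markov's inequality for polynomials states that $|Q'|\le(2d^2/t_0)\max|Q|$ on this interval. So $|Q|\ge\frac12\max|Q|$ on a subinterval of length $t_0/(4d^2)$, and
$$|Q(0)|\le\frac{8d^2}{t_0}\int_0^{t_0}|Q(t)|\,dt .$$
Since $\Delta\ge0$, combining this with (5) proves (1). ∎

### B. Combining Decoders without Holding out Measurements

**Theorem IV.2.** *Let $\lambda\ge1$. With $C$ as in (1), put $\eta=\sqrt m/(C\lambda^{5/2})$ and $\beta=C\lambda^2e^{-\lambda}$. For every finite class $\mathcal H$ and every probability vector $\pi$ on it, there is a decoder $g$ such that*
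$$\ell_g(x)\le-\frac1\eta\log\sum_{h\in\mathcal H}\pi_he^{-\eta\ell_h(x)}+\beta\qquad\text{for all }x\in\mathbb B.\tag{6}$$

*Proof.* Denote the first term on the right by $\Phi(x)$. Let $x$ have a finitely supported law $\nu$. Given $x$, draw $\theta\in\mathcal H$ from $\rho_x(h)\propto\pi_he^{-\eta\ell_h(x)}$. Then
$$
\begin{aligned}
\mathbb E\,\Phi(x)&=\mathbb E\,\ell_\theta(x)+\eta^{-1}\mathbb E\,\mathrm{KL}(\rho_x\|\pi)\\
&\ge\mathrm{mmse}(x\mid A,y,\theta)+\eta^{-1}I(x;\theta)\ \ge\ \mathrm{mmse}(x\mid A,y)-\beta,
\end{aligned}
$$
by Theorem IV.1. Hence $\min_g\int(\ell_g-\Phi)\,d\nu\le\beta$ for every such $\nu$.

Fan's minimax theorem [22] allows us to exchange a minimum over a compact convex set with a supremum over a convex set. It requires a function that is convex and lower semicontinuous in the first variable and concave in the second.

Decoders form a convex, weakly compact subset of $L^2$ of the standard Gaussian measure on pairs $(y,A)$. Since $\sigma>0$, the law of $(y,A)$ given $x$ has a density. Thus $g\mapsto\ell_g(x)$ is convex and norm-continuous on this set, hence weakly lower semicontinuous. The dependence on $\nu$ is linear. So one $g$ works for all $\nu$, and point masses give (6). ∎

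### C. Freeing Measurements by Padding

We now allow the competitor to depend on $A$. Fix $1\le r<m$. Split $A=[A_1;A_2]$ and $y=[y^1;y^2]$, where $A_2$ has $r$ rows. Draw once an independent copy $A_2'$ of $A_2$ and a Haar orthogonal matrix $O\in\mathbb R^{m\times m}$. For each signal draw fresh $e'\sim\mathcal N(0,\sigma^2I_r/m)$, and set
$$\tilde A=O[A_1;A_2'],\qquad \tilde y=O[y^1;e'].\tag{7}$$
These quantities do not use $(A_2,y^2)$. The next lemma shows that decoders barely notice the replacement.

**Lemma IV.3.** *Let $h$ be a $\Gamma$-stable decoder, chosen measurably as a function of $\tilde A$. Then*
$$\mathbb E\|h(\tilde y,\tilde A)-x\|^2\le\mathbb E\,\mathcal L_{\tilde A}(h)+8\gamma_r,\qquad \gamma_r=\min\Big\{\frac r{\sigma^2\sqrt m},\ \frac{\Gamma r}{\sigma m},\ \Gamma\sqrt{\frac rm}\Big\}.$$

*Proof.* Let $\Pi=O\,\mathrm{diag}(0,I_r)\,O^T$ and $a=\tilde Ax$. Then $\tilde y=a-\Pi a+\tilde e$. By rotation invariance, $\tilde A$, $\tilde e$ and $\Pi$ are independent, and $(\tilde A,\tilde e)$ has the law of $(A,e)$. Condition on $(\tilde A,x)$. We compare $\tilde e-\Pi a$ with $\tilde e$, and may assume $a\ne0$.

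Write $\Pi a=\alpha a+\tau\omega$, where $\mathbb E\alpha=r/m$ and $\tau^2=\alpha(1-\alpha)\|a\|^2$. Given $\alpha$, the vector $\omega$ is uniform on the unit sphere of $a^\perp$. The components of $\tilde e-\Pi a$ along $a$ and in $a^\perp$ are then independent.

Along $a$, a Gaussian of variance $\sigma^2/m$ is shifted by $\alpha\|a\|$. On average over $\alpha$, this costs at most $r\|a\|/(\sigma\sqrt{2\pi m})$ in total variation and $r\|a\|/m$ in the Wasserstein distance $W_1$.

In $a^\perp$, both laws are rotation invariant, so it suffices to compare their radii. In units of $\sigma^2/m$, the squared radii are $\chi^2_{m-1}$ and a noncentral chi-square. The latter has the law of $\chi^2_{m-1+2\kappa}$, where $\kappa$ is Poisson with mean $m\tau^2/(2\sigma^2)$. In particular, $\mathbb E\kappa\le r\|a\|^2/(2\sigma^2)$.

The density ratio of $\chi^2_{k+2}$ to $\chi^2_k$ at $t$ is $t/k$, so their total variation distance is at most $(2k)^{-1/2}$. The cost in $a^\perp$ is therefore at most $\mathbb E\kappa/\sqrt{2(m-1)}$ in total variation. For $W_1$, couple the squared radii by adding an independent $\chi^2_{2\kappa}$. Since $\sqrt{p+q}-\sqrt p\le q/(2\sqrt p)$ and $\mathbb E(\chi^2_{m-1})^{-1/2}\le(m-3)^{-1/2}$, the cost is at most $\sigma\,\mathbb E\kappa/\sqrt{m(m-3)}$.

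Now average, using $\mathbb E\|a\|^2\le1$ and $m\ge4$. The total variation cost is at most $r/(\sigma^2\sqrt m)$, and the $W_1$ cost is at most $2r/(\sigma m)$. The $W_1$ cost is also at most $\mathbb E\|\Pi a\|\le\sqrt{r/m}$. The claim follows because $y\mapsto\|h(y,\tilde A)-x\|^2$ takes values in $[0,4]$ and is $4\Gamma$-Lipschitz. ∎

### D. Adapting to the Test Signal

A *probe* of $x$ is a pair $(b,v)$, where $b\sim\mathcal N(0,I_n)$ and $v=\langle b,x\rangle+\sigma\xi$ with independent $\xi\sim\mathcal N(0,1)$. The rows of $\sqrt m\,(A_2,y^2)$ are $r$ probes of the test signal. Probes of training signals can be simulated.

**Lemma IV.4** (Proof in the supplementary material). *Let $x,p_1,\dots,p_M\in\mathbb B$, let $\rho$ be a probability vector, and put $\bar p=\sum_k\rho_kp_k$. For a probe $(b,v)$ of $x$,*
$$\|\bar p-x\|^2+\sigma^2\le-100\,\mathbb E\log\sum_k\rho_k\,e^{-(\langle b,p_k\rangle-v)^2/100}.$$

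**Algorithm 1.** Start with uniform weights $\rho$ on $\mathcal H$. A signal is *processed* as follows.

1. Form $\tilde y$ by (7), and compute $p_h=h(\tilde y,\tilde A)$ for every $h\in\mathcal H$.
2. For each of $r$ probes $(b,v)$ of the signal, first record $\bar p=\sum_h\rho_hp_h$. Then multiply each $\rho_h$ by $e^{-(\langle b,p_h\rangle-v)^2/100}$ and normalize.

Draw $i$ uniformly from $\{1,\dots,s+1\}$. Process the first $i-1$ training signals with independent simulated probes. Then process the test signal with its $r$ freed measurements, and return the average of its $r$ records.

**Proposition IV.5.** *If $\mathcal H$ consists of at most $e^P$ $\Gamma$-stable decoders, Algorithm 1 satisfies*
$$\mathcal E^+\le\frac{100P}{r(s+1)}+8\gamma_r .$$

*Proof.* Consider a run on $s+1$ independent signals, all with simulated probes, and let $\bar p_{ij}$ be its records. Algorithm 1 uses $A_2$ only for the test probes. So the test signal and its records have the law of the $i$-th signal and its records in this run. By convexity,
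$$\mathcal R\le\frac1{r(s+1)}\sum_{i,j}\mathbb E\|\bar p_{ij}-x_i\|^2 .$$
Let $h^*$ minimize $\mathcal L_{\tilde A}$ over $\mathcal H$. Condition on $\tilde A$ and all $(x_i,\tilde y_i)$, and apply Lemma IV.4 to each probe in turn. The normalizing factors multiply to the average over $h$ of the accumulated exponential factors. This average is at least $e^{-P}$ times the accumulated factor of $h^*$. Therefore
$$\sum_{i,j}\big(\mathbb E\|\bar p_{ij}-x_i\|^2+\sigma^2\big)\le100P+r\sum_i\big(\mathbb E\|h^*(\tilde y_i,\tilde A)-x_i\|^2+\sigma^2\big).$$
Lemma IV.3 completes the proof, since $\tilde A$ has the law of $A$. ∎

### E. Generalization Error Bounds

**Theorem IV.6.** *Let $\mathcal H$ consist of at most $e^P$ $\Gamma$-stable decoders, with $P>0$ and $1\le\Gamma\le\infty$. For each bound below, there is a learner that satisfies it for every distribution $\mathcal D$ on $\mathbb B$.*

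*(a) If $\delta=P/(s\sqrt m)\le1$, then*
$$\mathcal E\le C\,\delta\log^{5/2}(e/\delta).$$

*(b) For all $s\ge1$,*
$$\mathcal E^+\le C\sqrt{\frac{P\min\{\Gamma,\sqrt m\}}{sm}}.$$

*(c) For all $s\ge1$ and $0\le\sigma\le1$, with an absolute constant $C$,*
$$\mathcal E^+\le C\Big(\frac{\Gamma^2P}{sm}\Big)^{1/3}.$$

*Proof.* (a) Take $\lambda=\log(e/\delta)$ in Theorem IV.2. Let $\bar\ell_h$ be $\ell_h$ rounded up to a multiple of $\delta$. For $i\le s+1$, let $g_i$ satisfy (6) for the weights
$$\pi_h\propto\exp\Big(-\eta\sum_{j<i}\bar\ell_h(x_j)\Big).$$
Only finitely many weight vectors occur, so this choice is measurable. The learner returns the average of the $g_i(y,A)$.

Inequality (6) remains true with $\bar\ell_h$ on its right side. Summing it over $x_1,\dots,x_s$ and a fresh signal $x_{s+1}$, the logarithms telescope. For every $h\in\mathcal H$,
$$\sum_{i=1}^{s+1}\ell_{g_i}(x_i)\le\sum_{i=1}^{s+1}\bar\ell_h(x_i)+\frac P\eta+(s+1)\beta .$$
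The decoder $g_i$ is determined by $x_1,\dots,x_{i-1}$, so its risk is $\mathbb E\,\ell_{g_i}(x_i)$. By convexity, $\mathcal E\le P/(\eta s)+\beta+\delta$, which proves (a).

(b), (c) Let $\varepsilon$ be the right side without $C$. We may assume $\varepsilon\le1/2$, because $\mathcal E^+\le4$. Put $r_*=P/(s\varepsilon)$. Then $r_*=m\varepsilon/\min\{\Gamma,\sqrt m\}$ in (b), and $r_*=m\varepsilon^2/\Gamma^2$ in (c). In both cases $r_*\le m/2$.

If $r_*\ge1$, apply Proposition IV.5 with $r=\lceil r_*\rceil$. Both of its terms are at most $C\varepsilon$. Part (c) uses only the last term of $\gamma_r$, and that argument is also valid for $\sigma=0$.

If $r_*<1$, condition on $A$ and use the classical progressive mixture rule. Its excess risk is at most $P/(\eta_0(s+1))$ for an $\eta_0$-exp-concave loss [10]. Squared distance on $\mathbb B$ is $\frac18$-exp-concave, so $\mathcal E^+\le8P/s\le8\varepsilon$. ∎

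**Corollary IV.7.** *For the class of all DECONET decoders, Theorem IV.6 holds with*
$$\Gamma=RF,\qquad P=Nn\log(e+2\Lambda smF^3),$$
*and an additional term $6/(sm)$.*

*Proof.* The ball $\|W\|\le\Lambda$ has an $F^{-3}/(sm)$-net of size at most $e^P$. By Lemma III.1, passing to the net changes either benchmark by at most $4\,\mathbb E\|y\|/(sm)\le6/(sm)$. ∎

**Comparison with related work:** Treat $\Lambda$, $\sigma$ and $n/m$ as constants, and omit logarithms. For every step size schedule with $\Xi\le L$, we obtain $\mathcal E\lesssim NnL/(s\sqrt m)$, against $\sqrt{NnL/s}$ in [1] and $NnL/s$ from classical aggregation. If the effective step sizes are summable, then $\Gamma=O(1)$ and $\mathcal E^+\lesssim\sqrt{Nn/(sm)}$. About $N$ training signals then suffice to compete with a network that has $Nn$ parameters.

## V. Optimality of the Bounds

### A. Setup

Throughout this section, $n\ge2m$. For a finite set $\mathcal C$ of unit vectors and $5\le\Gamma<\infty$, put $d_u=\|y-Au\|$ and define
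$$h_{\mathcal C}(y,A)=\sum_{u\in\mathcal C}\phi_u\,u,\qquad \phi_u=\min\Big\{1,\ \frac\Gamma2\Big(\min_{u'\ne u}d_{u'}-d_u\Big)_+,\ 5\big(\|y\|-\sigma-0.1\big)_+\Big\}.$$
Each $\phi_u$ is $\Gamma$-Lipschitz in $y$, and the open sets $\{\phi_u>0\}$ are disjoint. A segment joining two of these sets contains a point where both functions vanish. Hence $h_{\mathcal C}$ is $\Gamma$-stable.

For fixed $v$ with $\|v\|\ge1$, consider the inequalities
$$\|e\|\le1.1\sigma,\qquad \|Av+e\|\ge\sigma+0.3.\tag{8}$$
Each fails with probability at most $e^{-c_0m}$, for an absolute $c_0>0$. This follows from chi-square concentration and $0.95\sqrt{1+\sigma^2}\ge\sigma+0.3$.

Let $\nu$ be the uniform distribution on the unit sphere, and define the likelihood ratio
$$\varrho(u)=\frac{p(y\mid A,u)}{\int p(y\mid A,u')\,d\nu(u')}.$$

**Lemma V.1.** *Let $x\sim\nu$ and $\iota=\log\varrho(x)$. Then*
$$I_0:=\mathbb E\iota\ge m/6,\qquad \mathrm{Var}\,\iota\le11m/\sigma^2,\qquad \mathrm{mmse}(x\mid A,y)\ge1/2 .$$

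*Proof.* Write $G=\sqrt mA$ and $z=\sqrt m\,y=Gx+\sigma\xi$. We have $\mathbb E\langle G^Tz,x\rangle=m$ and
$$\mathbb E\|G^Tz\|^2=m(m+n+1)+\sigma^2mn\le3mn .$$
Also, $\log\int e^{\langle v,u\rangle}d\nu(u)\le\|v\|^2/(2n)$. The Donsker–Varadhan inequality with test function $\frac13\langle G^Tz,\cdot\rangle$ gives $I_0\ge m/3-m/6$.

Next, $\iota=-\|\xi\|^2/2-\Psi$, where
$$\Psi=\log\int\exp\big(-\|G(x-u)+\sigma\xi\|^2/(2\sigma^2)\big)\,d\nu(u).$$
The law of $\Psi$ given $x$ does not depend on $x$. By Jensen's inequality, its squared gradient in $(G,\xi)$ is at most
$$(4\sigma^{-4}+\sigma^{-2})\int\|z-Gu\|^2\varrho(u)\,d\nu(u).$$
Since $\varrho\,d\nu$ is the posterior of $x$, this integral has mean $m\sigma^2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\Psi\le5m/\sigma^2$. Hence $\mathrm{Var}\,\iota\le m+10m/\sigma^2$.

Finally, reflection in the row space of $A$ preserves the posterior. The component of $x$ in $\ker A$ therefore has posterior mean zero, and its mean square is $1-m/n\ge1/2$. ∎

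### B. Lower Bounds

**Theorem V.2.** *Let $m\ge C$, $P\ge m$, $1\le s\le e^{cm}$ and $C\le\Gamma\le\infty$. There is a class of at most $e^P$ $\Gamma$-stable decoders such that every learner satisfies, for some $\mathcal D$,*
$$\mathcal E^+\ge\mathcal E\ge c\,\min\Big\{1,\ \frac{P\min\{\Gamma,\sqrt m\}}{sm}\Big\}.$$

*Proof.* We may assume $\Gamma\le\sqrt m$. Let $C_1$ be large in terms of $\sigma$, and set
$$q=\lceil e^{C_1m/\Gamma}\rceil,\quad b=\log q,\quad J=\min\{\lfloor P/b\rfloor,4s\},\quad w=\frac J{4s},\quad M=\Big\lfloor\frac{e^{I_0-b/2}}J\Big\rfloor .$$
For suitable $C$ and $c$, we have $C_1\sqrt m\le b\le m/6$ and $J,M\ge1$. Thus
$$\tfrac12e^{I_0-b/2}\le JM\le e^{I_0-b/2}.$$

*Step 1: construction.* Draw independent codewords $u_{jkl}\sim\nu$ for $j\le J$, $k\le q$ and $l\le M$. We call $j$ the *group* of a codeword. For $\theta\in\{1,\dots,q\}^J$, let
$$\mathcal C_\theta=\{u_{j\theta_jl}:j\le J,\ l\le M\}.$$
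The class consists of the $q^J\le e^P$ decoders $h_{\mathcal C_\theta}$. Under $\mathcal D_\theta$, the signal is uniform on $\mathcal C_\theta$ with probability $w$, and is zero otherwise. We average over the codewords and over a uniform $\theta$.

*Step 2: the matching decoder succeeds.* Suppose $x\ne0$. By Chebyshev's inequality, $\iota\ge I_0-b/8$ except with probability $704/(\sigma C_1)^2$. Every other $u\in\mathcal C_\theta$ is independent of $(A,y)$, so $\mathbb E\varrho(u)=1$. By Markov's inequality and a union bound, all of them satisfy $\log\varrho(u)\le I_0-3b/8$, except with probability $e^{-b/8}$.

On these events, $d_u^2\ge d_x^2+\sigma^2b/(2m)$. If (8) also holds with $v=x$, then $d_x\le1.1\sigma$, and
$$d_u-d_x\ge\frac{\sigma b}{5m}\ge\frac2\Gamma .$$
So $h_{\mathcal C_\theta}$ returns $x$ exactly, with probability at least $0.99$.

If $x=0$, the decoder returns $0$ except with probability $e^{-c_0m}\le w/100$. Its average risk is therefore at most $w/20$.

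*Step 3: every learner fails.* Reveal to the learner all codewords and the indices of its training signals. The expected number of groups seen in training is at most $sw=J/4$. So with probability at least $1/2$, at least half of the groups are unseen. In that case, the test signal comes from an unseen group with probability at least $w/2$.

Condition on these events and on the training indices. For each unseen group, $\theta_j$ is still uniform. So $x$ is uniform among the codewords $u_1,\dots,u_{M'}$ of the unseen groups, where
$$M'\ge JqM/2\ge\tfrac14e^{I_0+b/2}.$$
These codewords are i.i.d. with law $\nu$, and are independent of $A$ and the training set. By a change of measure, the conditional risk is
$$\mathbb E'\,\frac1{M'}\sum_{i=1}^{M'}\varrho(u_i)\,\|\hat x-u_i\|^2,\tag{9}$$
where under $\mathbb E'$ the vector $y$ measures an independent signal drawn from $\nu$.

Let $\tau=e^{I_0+b/4}$, and lower (9) by replacing $\varrho$ with $\bar\varrho=\varrho\,\mathbf 1\{\varrho\le\tau\}$. Since $\int\bar\varrho^2d\nu\le\tau$, the empirical means of $\bar\varrho(u_i)$ and $\bar\varrho(u_i)u_i$ are within $\sqrt{\tau/M'}$ of their integrals, in expectation. Expanding $\|\hat x-u\|^2=1+\|\hat x\|^2-2\langle\hat x,u\rangle$ shows that (9) is at least
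$$\mathbb E'\int\varrho(u)\|\hat x-u\|^2d\nu(u)-4\,\mathbb P(\iota>I_0+b/4)-4\sqrt{\tau/M'}.$$
Whatever $\hat x$ is, the integral is at least the posterior variance. By Lemma V.1, the whole expression is at least
$$\tfrac12-704/(\sigma C_1)^2-8e^{-b/8}\ge0.4 .$$

The Bayes risk, averaged over the codewords, is thus at least $\frac12\cdot\frac w2\cdot0.4=w/10$. Fix codewords for which the Bayes risk exceeds the average risk of $h_{\mathcal C_\theta}$ by at least $w/20$. Every learner then has $\mathcal E\ge w/20$ for some $\theta$. Since $w\ge\min\{1,P/(8bs)\}$ and $b\le2C_1m/\Gamma$, the proof is complete. ∎

With $\Gamma=\infty$, Theorem V.2 matches Theorem IV.6(a) up to the logarithmic factor. Together with Theorem IV.6(b), it also gives the following.

**Corollary V.3.** *Fix $\sigma$ and a sufficiently small accuracy $\varepsilon$. Let $m,\Gamma\ge C$ and $m\le P\le e^{cm}$. Over classes of at most $e^P$ $\Gamma$-stable decoders, the worst-case number of training signals needed for $\mathcal E\le\varepsilon$, or for $\mathcal E^+\le\varepsilon$, is*
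$$\Theta\Big(\frac{P\min\{\Gamma,\sqrt m\}}{m}\Big).$$

A learner is *proper* if it selects a member of $\mathcal H$ before seeing the test measurements. Empirical risk minimization is proper.

**Proposition V.4.** *Let $m\ge C$, $P\ge1$ and $1\le s\le e^{cm}$. There is a class of at most $e^P$ $10$-stable decoders for which every proper learner has $\mathcal E\ge c\min\{1,P/s\}$ for some $\mathcal D$.*

*Proof.* Use the construction above with $\Gamma=10$, $q=2$, $M=1$ and $J=\min\{\lfloor P\rfloor,4s\}$. Choose the $2J\le8e^{cm}$ codewords deterministically, with pairwise inner products at most $1/2$. By (8) and a union bound, $h_{\mathcal C_\theta}$ has risk at most $4(J+1)e^{-c_0m}\le w/100$ under $\mathcal D_\theta$.

Each group is seen with probability at most $1/4$. So the test signal belongs to an unseen group with probability at least $3w/4$. The selected codebook then omits it with probability $1/2$. In that case the output is $\phi u$ for another codeword $u$ and some $\phi\in[0,1]$, and the squared error is at least $1-\phi+\phi^2\ge3/4$. On average over $\theta$, we get $\mathcal E\ge9w/32-w/100\ge w/4$. ∎

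Consequently, a uniform convergence argument based only on $P$ and $\Gamma$ cannot yield Theorem IV.6.

## VI. Conclusion and Future Work

We showed that the cost of learning a CS decoder decreases with the number of measurements, for every bounded signal distribution. At a fixed noise level, $m$ measurements divide the number of training signals by $\sqrt m$ for arbitrary decoders, and by $m$ for decoders with bounded Lipschitz constant. Both factors are optimal.

Several questions remain. Our guarantees are averaged over $A$, and our lower bounds concern worst-case classes rather than DECONET itself. For tuned competitors, and for $\Gamma$ well below $\sqrt m$, we determine the sample complexity at fixed accuracy, but the upper and lower rates differ by a square root. We do not prove that the gap of an ordinarily trained DECONET decreases with $m$. By Proposition V.4, such a result must use more about the architecture or the data. Efficient learners and extensions to subsampled Fourier measurements are also open.

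## References

[1] V. Kouni and Y. Panagakis, "DECONET: an unfolding network for analysis-based compressed sensing with generalization error bounds," arXiv:2205.07050.

[2] A. Behboodi, H. Rauhut and E. Schnoor, "Compressive sensing and neural networks from a statistical learning perspective," arXiv:2010.15658.

[3] E. Schnoor, A. Behboodi and H. Rauhut, "Generalization error bounds for iterative recovery algorithms unfolded as neural networks," arXiv:2112.04364.

[4] V. Kouni and Y. Panagakis, "Generalization analysis of an unfolding network for analysis-based compressed sensing," arXiv:2303.05582.

[5] A. Shultzman, E. Azar, M. Rodrigues and Y. Eldar, "Generalization and estimation error bounds for model-based neural networks," arXiv:2304.09802.

[6] J. Scarlett, R. Heckel, M. Rodrigues, P. Hand and Y. Eldar, "Theoretical perspectives on deep learning methods in inverse problems," arXiv:2206.14373.

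[7] H.-H. Chou, J. Maly and H. Rauhut, "Compressive sensing – introduction and relations to deep learning," arXiv:2608.24211.

[8] S. Bubeck and M. Sellke, "A universal law of robustness via isoperimetry," NeurIPS, 2021.

[9] V. Vovk, "Aggregating strategies," COLT, 1990.

[10] A. Juditsky, P. Rigollet and A. Tsybakov, "Learning by mirror averaging," *Ann. Statist.*, 2008.

[11] A. Tsybakov, "Optimal rates of aggregation," COLT, 2003.

[12] G. Leung and A. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inf. Theory*, 2006.

[13] P. Bellec, "Optimal bounds for aggregation of affine estimators," *Ann. Statist.*, 2018.

[14] Y. Baraud, C. Giraud and S. Huet, "Estimator selection in the Gaussian setting," *Ann. Inst. H. Poincaré Probab. Statist.*, 2014.

[15] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, 2009.

[16] M. Z. Darestani, J. Liu and R. Heckel, "Test-time training can close the natural distribution shift performance gap in deep learning based compressed sensing," ICML, 2022.

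[17] J. Baxter, "A model of inductive bias learning," *J. Artif. Intell. Res.*, 2000.

[18] B. Axelrod, S. Garg, V. Sharan and G. Valiant, "Sample amplification: increasing dataset size even when learning is impossible," ICML, 2020.

[19] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, 2010.

[20] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[21] J. Niles-Weed and I. Zadik, "The all-or-nothing phenomenon in sparse tensor PCA," NeurIPS, 2020.

[22] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, 1953.

## Supplementary Material

### Proof of Lemma III.1

We may assume $\|A\|\le2+\sqrt{n/m}$, so that $\|A\|,\|K\|\le R$. Put $V_k=\mu^{-1}\max\{\|u_k\|,\|z_k\|\}$. The layer equations give $\|\hat x_k\|\le R(\|y\|+V_k)$ and
$$\|y\|+V_{k+1}\le(1+2R^2\|T_k\|)(\|y\|+V_k).$$
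Hence $\|y\|+V_k\le F\|y\|$ for $k\le L$. The same inequalities hold for the difference of two runs with different inputs. This proves $RF$-stability.

Now compare two runs with the same input and $\|W-W'\|=\varepsilon$. Let $V_k'$ be the analogue of $V_k$ for their difference. The two values of $\hat x_k$ differ by at most $RV_k'+\varepsilon F\|y\|$, and
$$V_{k+1}'\le(1+R^2\|T_k\|)V_k'+2RF\varepsilon\|y\|\,\|T_k\|.$$
Thus $V_L'\le2R\,\Xi F^{3/2}\varepsilon\|y\|$. The outputs differ by at most $(1+2R^2\Xi)F^{3/2}\varepsilon\|y\|\le F^3\varepsilon\|y\|$. ∎

### Proof of Lemma IV.4

Put $\eta=1/100$ and $l(p)=(\langle b,p\rangle-v)^2$, so that $\mathbb E\,l(\bar p)=\|\bar p-x\|^2+\sigma^2$. By Jensen's inequality, it suffices to show that
$$\sum_k\rho_k\,\mathbb E\,e^{-\eta(l(p_k)-l(\bar p))}\le1 .$$
Fix $k$. We have $l(p_k)-l(\bar p)=UV$, where
$$U=\langle b,p_k-\bar p\rangle,\qquad V=\langle b,p_k+\bar p-2x\rangle-2\sigma\xi$$
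are jointly Gaussian and centered. With $d=\|p_k-\bar p\|\le2$, we have $\mathbb EU^2=d^2$, $\mathbb EV^2\le20$ and
$$a:=\mathbb E\,UV=d^2+2\langle p_k-\bar p,\bar p-x\rangle .$$
The moment generating function of a product of Gaussians gives
$$\mathbb E\,e^{-\eta UV}=\big((1+\eta a)^2-\eta^2d^2\,\mathbb EV^2\big)^{-1/2}\le(1+t)^{-1/2},\qquad t=2\eta a-20\eta^2d^2 .$$
Since $|a|\le\sqrt{20}\,d$, we have $t^2\le90\eta^2d^2\le1/4$. On this range $(1+t)^{-1/2}\le1-t/2+t^2$, so
$$\mathbb E\,e^{-\eta UV}\le1-\eta a+100\eta^2d^2=1-2\eta\langle p_k-\bar p,\bar p-x\rangle .$$
The last inner product averages to zero under $\rho$, which proves the claim. ∎
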